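# The error of least squares after volume-rescaled augmentation: sharp sample size thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding $d$ volume-rescaled points to an i.i.d. sample of size $k$ makes least squares in $\mathbb R^d$ unbiased. We determine how large $k$ must be for this estimator to be accurate as well, when the responses are arbitrary and the leverage scores are at most $K$. An i.i.d. sample alone needs $K\ln d$ points, because of the coupon collector effect. The added points always span the space, yet they only halve this threshold. The classical error rate sets in at $\frac12K\ln d$ in probability, and at $\frac p2K\ln d$ for the $p$th moment, $1\le p\le2$. Below these thresholds the worst-case error is polynomially larger, and no other unbiased correction by $d$ points drawn independently of the sample avoids this. In particular, leveraged volume sampling requires $\Omega(d\log d)$ points. The upper bound rests on a dimension-free form of the matrix Chernoff bound.

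## 1 INTRODUCTION

Least squares on an i.i.d. sample is biased when the linear model is misspecified. Dereziński, Warmuth and Hsu [1] removed this bias by appending $d$ points, drawn jointly from the input distribution reweighted by their squared volume. They asked for a random design error analysis of the resulting estimator. We give one, with lower bounds that show how far it can be improved.

There is a natural guess for the answer. If leverage scores are at most $K$, then an i.i.d. sample with fewer than about $K\ln d$ points may miss a direction entirely. The augmented sample never does, so one might expect $k=O(K)$ to suffice. This guess is false. The table gives the value of $k$, up to a factor $1+o(1)$, at which the worst-case excess loss falls to $O(K/k)$ times the optimal loss.

| Error measured | i.i.d. sample | Augmented sample |
|---|---|---|
| in probability | $K\ln d$ | $\frac12K\ln d$ |
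| by the $p$th moment of its norm, $1\le p\le2$ | never | $\frac p2K\ln d$ |
| by the $p$th moment of its norm, $p>2$ | never | never |

The first column is standard. We prove the second in two parts:

1. We construct distributions that give the lower bounds for every unbiased correction by $d$ points drawn independently of the sample.
2. We prove matching upper bounds for volume-rescaled sampling. Obtaining the constant $\frac12$ is the main technical task.

**Related work.** Random design bounds for i.i.d. least squares appear in [2]. For volume sampling of exactly $d$ points, the expected loss is at most $d+1$ times the optimum [3].

The closest results to ours are in [4, 5]. They concern *leveraged volume sampling*, which is the augmented estimator after the distribution has been reweighted so that all leverage scores equal $d$. They show that $O(d\log d+d/\epsilon)$ points give relative loss $1+\epsilon$, with constant probability [4] and in expectation [5]. For the unweighted estimator, [5] gives, for each sample size, a distribution on which the loss is at least twice the optimum with probability $1/4$. That bound does not address the logarithm. We show that the logarithm is necessary and find its constant.

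Related designs are analyzed for function approximation in [6]. The survey [7] records the hope that some form of determinantal sampling avoids the coupon collector effect, and our lower bound rules this out for one determinantal sample combined with i.i.d. points. Covariance bounds for volume sampling from a fixed pool are studied in [8]. The logarithm can be avoided by other designs, such as the biased one in [9].

**Notations and assumptions.** Let $d\ge2$, and let $(x,y)\sim D$ have finite second moments, with $\Sigma=\mathbb E[xx^\top]$ invertible. The loss $L(w)=\mathbb E(x^\top w-y)^2$ has minimizer $w^*$ and minimum $L^*$. Define
$$r=y-x^\top w^*,\qquad l(x)=x^\top\Sigma^{-1}x,\qquad M=\mathbb E[l(x)r^2].$$
Let $K_D\ge d$ be the supremum of $l$ over the support. The classical asymptotic excess loss of least squares is $M/k$, and $M\le K_DL^*$.

The distribution $\mathrm{VS}^d$ has density $\det[x_1,\dots,x_d]^2/(d!\det\Sigma)$ with respect to $D^d$. The *augmented sample* consists of $k$ i.i.d. examples and an independent draw from $\mathrm{VS}^d$. We write $\hat w$ for its least squares solution and $\Delta=\hat w-w^*$, so that $\|\Delta\|_\Sigma^2=L(\hat w)-L^*$. Constants $C$ are absolute, and constants $C_\eta$ depend only on $\eta$.

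### 1.1 Statistical Results

Our lower bound covers any replacement for $\mathrm{VS}^d$ that does the same job.

**Definition 1.** Fix $k$ and the distribution of $x$. A *$d$-point correction* is a random list of $d$ points from the support, independent of the $k$ i.i.d. examples, such that the minimum norm least squares solution on all $k+d$ examples is unbiased for every conditional law of $y$ given $x$.

By [1, Corollary 3], $\mathrm{VS}^d$ is a $d$-point correction.

**Theorem 1.** Let $K\ge d$, $k\ge0$ and $\theta=(1-1/K)^k$. Consider finitely supported distributions with $L^*>0$ whose nonzero points all have $l(x)=K$.

(a) For one of them, every $d$-point correction satisfies
$$\Pr\big(\|\Delta\|_\Sigma^2\ge(2d-1)L^*\big)\ge\theta/2.$$

(b) Let $0<\delta<1/2$ and $\delta\theta d\ge17$. For one of them,
$$\|\Delta\|_\Sigma^2\ge\frac{\delta}{272}\,d\,\theta^2L^*$$
with probability at least $1-2\delta$ under $\mathrm{VS}^d$, and at least $(1-\delta)/3$ under every $d$-point correction.

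(c) For $p>2$, the ratio $\mathbb E\|\Delta\|_\Sigma^p/(L^*)^{p/2}$ is unbounded over these distributions, whichever corrections are used.

When $K=d$, all leverage scores are equal, so the augmented estimator is exactly the leveraged volume sampling estimator. For any fixed $\alpha<\frac12$ and $k=\lceil\alpha d\ln d\rceil$, its loss can therefore be $d^{1-2\alpha-o(1)}$ times the optimum, with probability tending to one.

The next two theorems show that the exponents in (b) and (a), respectively, are correct.

**Theorem 2.** For every $D$, the augmented estimator satisfies $\mathbb E\|\Delta\|_\Sigma\le\sqrt{dM/(k+1)}$. If $K_D\le K$, $k\ge1$ and $0<\eta<1$, then
$$\mathbb E\|\Delta\|_\Sigma\le C_\eta\sqrt{\frac Mk}\,\Big(1+\sqrt d\,\ln^{5/2}(2d)\,e^{-(1-\eta)k/K}\Big).$$

The first bound needs no assumption on leverage. It is tight up to a constant for every $k\ge d$, by Theorem 1(a) with $K=k$.

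**Theorem 3.** For every $D$, the augmented estimator satisfies $\mathbb E\|\Delta\|_\Sigma^2\le dL^*$. If $K_D\le K$, $k\ge1$ and $0<\eta<1$, then
$$\mathbb E\|\Delta\|_\Sigma^2\le C_\eta\Big(\frac Kk+d\,e^{-(1-\eta)k/K}\Big)L^*.$$

Since $\hat w$ is unbiased, dividing this bound by $T$ bounds the expected excess loss of an average of $T$ independent copies.

**Corollary 4.** Fix $0<p\le2$ and $\alpha>0$. Let $d\to\infty$, with any $K\ge d$ and $k=\lceil\alpha K\ln d\rceil$. Then
$$\sup_{D:\ K_D\le K,\ L^*>0}\ \frac{(\mathbb E\|\Delta\|_\Sigma^p)^{1/p}}{\sqrt{KL^*/k}}$$
is bounded if $\alpha>\max(1,p)/2$, and is at least $d^{\Omega(1)}$ if $\alpha<\max(1,p)/2$.

### 1.2 A Simple Example

Let $x=\sqrt K e_j$ with probability $1/K$ for each $j\le d$, and let $(x,y)=(0,0)$ otherwise. With pure noise as the response, Jensen's inequality gives $\mathbb E\|\Delta\|_\Sigma^2\ge KL^*/(K+k)$. This is the classical rate. Here the added points do cure the coupon collector effect, because they contain every coordinate.

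Now add one point in the direction $(1,\dots,1)$ to the support. To be unbiased, the correction must sometimes take this point in place of a coordinate. If the i.i.d. sample misses that same coordinate, then least squares uses it alone to fit the new point. The cost is of order $d$ times the optimal loss, and the probability is of order $\theta$.

To make such a failure typical, we split the coordinates into about $1/\theta$ blocks and repeat the construction in each. A $\theta$ fraction of the blocks then fail, each by a factor of about $d\theta$. This explains the term $d\theta^2$, and hence the constant $\frac12$.

## 2 LOWER BOUNDS

A *block* with parameters $s\ge1$ and $\omega>0$ occupies $s$ coordinates. Put
$$q_0=\frac1{1+\omega s},\qquad q_1=\dots=q_s=\frac{\omega}{1+\omega s},\qquad p_j=\frac{1-q_j}{K}.$$
The block has $s+1$ examples, with probabilities $p_0,\dots,p_s$:
$$(x_0,y_0)=\big(\sqrt{\omega/p_0}\,\mathbf 1,\ 1/\sqrt{p_0}\big),\qquad (x_j,y_j)=\big(e_j/\sqrt{p_j},\ 0\big)\quad(j\ge1).$$
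Its total probability is $s/K$. It contributes $\|w\|^2+(\sqrt\omega\,\mathbf 1^\top w-1)^2$ to the loss, and the minimum of this expression is $q_0$.

We place $b$ identical blocks on disjoint coordinates. Each leftover coordinate $i$ receives the example $(\sqrt Ke_i,0)$ with probability $1/K$. The remaining probability $1-d/K$ goes to $(0,0)$.

Within a block, the vectors $\sqrt{p_j}x_j$ have squared determinant $1$ when example $0$ is left out, and $\omega$ when any other example is left out. So $\mathrm{VS}^d$ omits example $j$ with probability $q_j$, independently across blocks. The inclusion probability of $x_j$ is also $p_jl(x_j)$, which gives $l(x_j)=K$.

**Lemma 5.** Every $d$-point correction omits exactly one example from each block. In each block, the omitted example is example $0$ with probability $q_0$.

**Proof.** For responses $y=x^\top w$, the estimator is the orthogonal projection of $w$ onto the span of the sample. Unbiasedness for all $w$ forces that span to be $\mathbb R^d$ almost surely. With positive probability, all i.i.d. draws repeat a point of the correction. The correction must therefore be a basis, which proves the first claim.

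Fix a block, and let $N_j$ count the copies of example $j$ in the whole sample. On this block, least squares minimizes
$$\sum_{j\ge1}\frac{N_j}{p_j}w_j^2+\frac{N_0}{p_0}(u-1)^2,\qquad u=\sqrt\omega\,\mathbf 1^\top w.$$
For a given $u$, the first sum has minimum $u^2/H$, where $H=\omega\sum_{j\ge1}p_j/N_j$. The solution therefore has
$$u=\frac{H}{H+p_0/N_0}.$$
At most one count is zero, and in that case we take the limit.

Fix the i.i.d. sample. Omitting an example $j\ge1$ in place of example $0$ raises both $H$ and $N_0$, so it strictly increases $u$. By symmetry among $j\ge1$ and independence, $\mathbb Eu$ is a strictly decreasing affine function of the probability of omitting example $0$. Only one value of this probability can be unbiased, and $\mathrm{VS}^d$ shows that the value is $q_0$. ∎

**Proof of Theorem 1.** Call a block *exposed* if the correction omits an example $j\ge1$ from it. Say that it *fails* if the i.i.d. sample also misses that example. An exposed block fails with probability $(1-p_1)^k\ge\theta$. On a failed block, least squares interpolates and returns $e_j/\sqrt\omega$, whose loss is $1/\omega$.

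(a) Take $b=1$, $s=d$ and $\omega=1/d$. Then $L^*=1/2$, the block is exposed with probability $1/2$, and failure gives excess loss $d-\frac12$.

(b) Take $b=\lceil16/(\delta\theta)\rceil\le17/(\delta\theta)\le d$, $s=\lfloor d/b\rfloor\ge d/(2b)$ and $\omega=1/s$. Then $L^*=b/2$.

The number of exposed blocks is at most $b$ and has mean $b/2$. It is therefore at least $b/4$ with probability at least $1/3$. Under $\mathrm{VS}^d$ it is binomial, and Chebyshev's inequality improves this probability to $1-4/b\ge1-\delta$.

Condition on a correction with at least $b/4$ exposed blocks. The number $F$ of failures has mean at least $b\theta/4\ge4/\delta$. Its variance is at most its mean, because $(1-2p_1)^k\le(1-p_1)^{2k}$. So $F\ge b\theta/8$ with probability at least $1-\delta$, and then
$$\frac{\|\Delta\|_\Sigma^2}{L^*}\ge\frac{F(s-\frac12)}{b/2}\ge\frac{\theta s}8\ge\frac{\delta d\theta^2}{272}.$$

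(c) Take $b=1$, $s=d$ and $\omega\le1/d$. With probability at least $\theta\omega d/2$, we have $\|\Delta\|_\Sigma^2/L^*\ge1/\omega$. Let $\omega\to0$. ∎

## 3 MEAN SQUARED ERROR

The upper bounds are invariant under linear changes of coordinates, so from now on $\Sigma=I$. For a sample, write
$$A=\sum_ix_ix_i^\top,\qquad g=\sum_ix_ir_i,\qquad h_i=x_i^\top A^{-1}x_i,$$
so that $\Delta=A^{-1}g$. Let $\mathrm{RSS}$ be the residual sum of squares of the fit. Then $\det(A)\,\mathrm{RSS}$ is the determinant of the sum of outer products of the vectors $(x_i,y_i)\in\mathbb R^{d+1}$. The second moment matrix of $(x,y)$ has determinant $L^*$.

Put $m=k+d$. We use four known facts.

- **(F1)** For $n$ i.i.d. vectors in $\mathbb R^q$ with second moment matrix $\Gamma$, the sum of outer products has expected determinant $\frac{n!}{(n-q)!}\det\Gamma$ and expected adjugate $\frac{n!}{(n-q+1)!}\operatorname{adj}\Gamma$. This is [1, Lemma 7], applied also to minors.
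- **(F2)** In random order, the augmented sample has density $\frac{k!}{m!}\det A$ with respect to $D^m$ [1, Theorem 1].
- **(F3)** For $k\ge1$, delete example $i$ with probability $(1-h_i)/k$. What remains is an augmented sample with parameter $k-1$, and the conditional mean of its estimator is $\hat w$ [3; 1, Lemma 15 and proof of Lemma 13].
- **(F4)** Under $\mathrm{VS}^d$, let $P_t$ project onto the orthogonal complement of $x_1,\dots,x_{d-t}$. Given the first $d-t$ examples, the next has density $\|P_tx\|^2/t$ with respect to $D$ [10].

The proof starts from the leave-one-out formula used in [3]. We then count the small eigenvalues of $A$, rather than asking that there be none.

**Proof of Theorem 3.** We may assume $L^*>0$. Treat the test example as example $m+1$, and let $\hat r_i$ be the residuals of the fit to all $m+1$ examples. Removing example $i$ multiplies $\det A$ by $1-h_i$. If $h_i<1$, the resulting prediction error on that example is $\hat r_i/(1-h_i)$.

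Put $t_i=\hat r_i^2/(1-h_i)$. When $h_i=1$ we have $\hat r_i=0$, and we set $t_i=0$. By (F2) and symmetry,
$$\mathbb EL(\hat w)=\frac{k!}{(m+1)!}\,\mathbb E_{D^{m+1}}\Big[\det(A)\sum_it_i\Big]=L^*\,\mathbb E'\Big[\frac{\sum_it_i}{\mathrm{RSS}}\Big].\tag{1}$$
Here $\mathbb E'$ denotes volume-rescaled sampling of $m+1$ vectors $(x,y)$ in $\mathbb R^{d+1}$, whose normalizing constant is given by (F1). By (F2) in dimension $d+1$, this sample contains $k$ i.i.d. draws from $D$.

The residual vector lies in the range of an orthogonal projection with diagonal entries $1-h_i$. Cauchy–Schwarz therefore gives $t_i\le\mathrm{RSS}$. Also,
$$\sum_it_i=\mathrm{RSS}+\sum_ih_it_i.\tag{2}$$
Since $\sum_ih_i=d$, this proves the first claim.

For $\lambda>K$, let $N_\lambda$ be the number of eigenvalues of $A$ below $\lambda$. Splitting the spectrum at $\lambda$ gives $h_i\le K/\lambda+h_i'$, where $h_i'\ge0$ and $\sum_ih_i'=N_\lambda$. Hence (2) yields
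$$\frac{\sum_it_i}{\mathrm{RSS}}\le\frac{1+N_\lambda}{1-K/\lambda}.\tag{3}$$

Keeping only the $k$ i.i.d. draws can only increase $N_\lambda$. For $u>0$, convexity gives $e^{-uxx^\top}\preceq I-(1-e^{-uK})xx^\top/K$. Applying the Golden–Thompson inequality once per draw, as in [11], we obtain
$$\mathbb E'N_\lambda\le d\exp\Big(u\lambda-\frac kK(1-e^{-uK})\Big).$$
Choose $u=\ln(2/\eta)/K$ and $\lambda=\eta k/(2\ln(2/\eta))$. The right side becomes $de^{-(1-\eta)k/K}$.

If $\lambda\ge2K$, then (1) and (3) give $\mathbb E\|\Delta\|^2\le2(K/\lambda+\mathbb E'N_\lambda)L^*$, as required. Otherwise $k/K\le C_\eta$, and the first claim suffices. ∎

## 4 TYPICAL ERROR

We begin with the bound that does not involve $K$. Assume $M<\infty$. By (F4) and exchangeability, $\mathbb E\sum_ir_i^2=kL^*+M$. By (F1) and (F2), $\mathbb E\,\mathrm{RSS}=kL^*$. Since $g^\top A^{-1}g=\sum_ir_i^2-\mathrm{RSS}$, we get
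$$\mathbb E[g^\top A^{-1}g]=M\qquad\text{for every }k.\tag{4}$$
Facts (F1) and (F2) also give $\mathbb E\operatorname{tr}A^{-1}\le d/(k+1)$, as in [5]. The first claim of Theorem 2 now follows by Cauchy–Schwarz from
$$\|\Delta\|^2\le\operatorname{tr}(A^{-1})\cdot g^\top A^{-1}g.\tag{5}$$

For the second claim, we show that restricting (5) to small eigenvalues gains a factor of nearly $e^{-k/K}$ in *each* of its two terms.

**Proposition 6.** Let $K_D\le K\le k$ and $0<\eta<1/3$. Then $\Delta=U+V$, where
$$\mathbb E\|U\|^2\le C_\eta\frac Mk,\qquad \mathbb E\|V\|\le C_\eta\sqrt{\frac{dM}k}\,\ln^{5/2}(2d)\,e^{-(1-3\eta)k/K}.$$

After rescaling $\eta$, this completes the proof of Theorem 2, since for $k<K$ its first claim implies its second. The rest of the section proves the proposition.

### 4.1 A Dimension-Free Chernoff Bound

Let $Z$ be a Poisson process of examples with intensity $kD$, and put $\gamma=k/K$. For a function $F$ of $Z$ and an example $z$, let $\nabla_zF=F(Z+z)-F(Z)$. We recall three standard tools [12].

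The *Mecke formula* states that $\mathbb E\sum_{z\in Z}f(z,Z)=k\int\mathbb Ef(z,Z+z)\,dD(z)$. It extends to ordered tuples of distinct points of $Z$.

Every square integrable $F$ has an orthogonal *chaos expansion* $F=\sum_{j\ge0}F_j$, where
$$\mathbb E\|F_j\|^2=\frac{k^j}{j!}\int\|\mathbb E\nabla_{z_1}\cdots\nabla_{z_j}F\|^2\,dD^j.$$
For $\rho>0$, define $\langle F,G\rangle_\rho=\sum_j\rho^j\,\mathbb E[F_j^\top G_j]$, with norm $\|\cdot\|_\rho$. This norm increases with $\rho$, equals the $L^2$ norm at $\rho=1$, and is dual to $\|\cdot\|_{1/\rho}$. For $\rho<1$, differentiating the series gives
$$\partial_\rho\|F\|_\rho^2=k\int\|\nabla_zF\|_\rho^2\,dD(z).\tag{6}$$

*Mehler's formula* states that, for $\rho\le1$,
$$\langle F,G\rangle_\rho=\mathbb E\big[F(Z_0+Z_1)^\top G(Z_0+Z_2)\big].\tag{7}$$
Here $Z_0,Z_1,Z_2$ are independent Poisson processes with intensities $\rho kD$, $(1-\rho)kD$ and $(1-\rho)kD$.

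Finally, let $T$ be a random matrix independent of $Z$. The Gram matrix of the coordinates of $F$ under $\langle\cdot,\cdot\rangle_\rho$ is positive semidefinite with trace $\|F\|_\rho^2$. Therefore
$$\mathbb E_T\|TF\|_\rho^2\le\|\mathbb E\,T^\top T\|\,\|F\|_\rho^2,\tag{8}$$
with equality if $\mathbb E\,T^\top T=I$.

**Lemma 7.** Let $A=B+\sum_{(x,y)\in Z}xx^\top$ for a fixed $B\succeq0$. Suppose $0<\rho_1\le\rho_2<1$ and $1-\rho_2=(1-\rho_1)e^{-Ku}$. Then every square integrable $\mathbb R^d$-valued function $G$ of $Z$ satisfies
$$\|e^{-uA}G\|_{1/\rho_2}^2\le e^{-\gamma(\rho_2-\rho_1)}\|G\|_{1/\rho_1}^2.$$

Taking $G$ constant and $\rho_1\to0$ gives
$$\mathbb Ee^{-2uA}\preceq\exp\big(-\gamma(1-e^{-Ku})\big)I.$$
The usual matrix Chernoff argument [11, 13] bounds only the trace, which would cost us a factor of $d$. The proof below differentiates a norm that changes along the semigroup. This device comes from Gross [14] and from Davies's weighted heat kernel estimates [15].

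**Proof.** The operator $e^{-uA}$ is self-adjoint on $L^2$. By duality and density, it suffices to prove
$$\|e^{-uA}F\|_{\rho_1}^2\le e^{-\gamma(\rho_2-\rho_1)}\|F\|_{\rho_2}^2\tag{9}$$
for bounded $F$. For $0\le t\le u$, define
$$H_t=e^{-tA}F,\qquad \rho(t)=1-(1-\rho_2)e^{Kt},\qquad Q(t)=\|H_t\|_{\rho(t)}^2.$$
Thus $\rho$ decreases from $\rho_2$ to $\rho_1$, with $\rho'=-K(1-\rho)$. We may differentiate $Q$, because $H_t$ is bounded and $\|A\|\le\|B\|+K|Z|$. By (6),
$$Q'=-2\langle AH_t,H_t\rangle_\rho-K(1-\rho)\,k\int\|\nabla_zH_t\|_\rho^2\,dD(z).$$

For $z=(x,y)$, define the scalar functions $a_z=x^\top H_t(Z)$ and $f_z=x^\top H_t(Z+z)$. By (8),
$$K\|\nabla_zH_t\|_\rho^2\ge\|f_z-a_z\|_\rho^2,\qquad\int\|a_z\|_\rho^2\,dD(z)=Q.$$
In $\langle AH_t,H_t\rangle_\rho$, the matrix $B$ contributes $\|B^{1/2}H_t\|_\rho^2\ge0$. For the rest, use (7) and apply the Mecke formula to $Z_0$ and $Z_1$ separately. A point of $Z_0$ enters both factors in (7), and a point of $Z_1$ enters only the first. Hence
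$$\langle AH_t,H_t\rangle_\rho\ge k\int\Big(\rho\|f_z\|_\rho^2+(1-\rho)\langle f_z,a_z\rangle_\rho\Big)dD(z).$$
When we substitute these bounds, the cross terms cancel:
$$Q'\le-k\int\Big((1+\rho)\|f_z\|_\rho^2+(1-\rho)\|a_z\|_\rho^2\Big)dD(z)\le-k(1-\rho)Q=\gamma\rho'Q.$$
Integrating gives (9). ∎

We will use the lemma with the parameters
$$\tau=\frac1K\ln\frac{1-\eta}\eta,\qquad\kappa=e^{-(1-2\eta)\gamma},\qquad\varrho(u)=1-(1-\eta)e^{-Ku}.$$
Thus $\varrho(0)=\eta$ and $\varrho(\tau)=1-\eta$. Define the rescaled norms $[G]_u^2=e^{\gamma(\varrho(u)-\eta)}\|G\|_{1/\varrho(u)}^2$. For every fixed $B\succeq0$ and $0\le u\le\tau$, Lemma 7 gives
$$[e^{-uA}G]_u\le[G]_0,\qquad\mathbb E\|e^{-(\tau-u)A}G\|^2\le\kappa\,[G]_u^2.\tag{10}$$
Since $\mathbb E[xr]=0$, the vector $g_Z=\sum_{Z}xr$ lies in the first chaos. So for any constant vector $c$,
$$[c]_0^2=\|c\|^2,\qquad[c+g_Z]_0^2=\|c\|^2+kM/\eta.\tag{11}$$

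### 4.2 Removing the Inverse

Draw $S=(z_1,\dots,z_d)\sim\mathrm{VS}^d$ independently of $Z$. For $0\le t\le d$, let $\Pi_t$ consist of $Z$ and the first $d-t$ examples of $S$. Let $A_t$ and $g_t$ be the matrix and vector of $\Pi_t$. Thus $\Pi_0$ is an augmented sample of Poisson size. Let $v$ be a unit normal to $x_1,\dots,x_{d-1}$.

The next two lemmas are proved in Appendix A. The first trades the inverse matrix for the single direction $v$.

**Lemma 8.** For every function $G$ from finite samples to positive semidefinite matrices,
$$\mathbb E\operatorname{tr}\big(A_0^{-1}G(\Pi_0)\big)\le\frac dk\,\mathbb E\big[v^\top G(\Pi_1)v\big].$$
Moreover, $\mathbb E[vv^\top\mid Z,z_1,\dots,z_{d-t}]=P_t/t$ for $1\le t\le d$.

**Lemma 9.** Let $\Lambda=\|\sum_{i\le d}x_ix_i^\top\|$ and $R=\sum_{i\le d}r_i^2$, with both sums over $S$. For $j=1,2,3$,
$$\mathbb E\Lambda^j\le C(K\ln(2d))^j,\qquad\mathbb E[\Lambda^jR]\le C(K\ln(2d))^jM.$$

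Define $\xi_t=e^{-\tau A_t}g_t$. By (10), these vectors are exponentially small. We also need $\xi_1$ to have only about a $1/d$ share of this bound in the direction $v$, although $\xi_1$ and $v$ depend on the same points. This is the content of the following lemma.

**Lemma 10.** $\displaystyle\mathbb E(v^\top\xi_1)^2\le C_\eta\,\kappa\ln^5(2d)\,\frac{kM}d.$

**Proof.** We first show that deleting $t$ points of $S$ changes $\xi$ only slightly:
$$\mathbb E\|\xi_t-\xi_0\|^2\le\frac td\,W,\qquad W=C_\eta\,\kappa\ln^3(2d)\,kM.\tag{12}$$
Put $B_t=A_0-A_t$. Duhamel's formula gives
$$\xi_t-\xi_0=e^{-\tau A_t}(g_t-g_0)+\int_0^\tau e^{-(\tau-u)A_t}B_t\,e^{-uA_0}g_0\,du.\tag{13}$$

Condition on $S$ as an unordered collection. This fixes $\Lambda$ and $R$, and makes $A_0$ and $g_0$ functions of $Z$ alone. The deleted points form a uniformly random $t$-subset of $S$, independent of $Z$. We have $B_t^2\preceq\Lambda B_t$ and $\|g_t-g_0\|^2\le\Lambda\sum_{i>d-t}r_i^2$. Averaging over the subset gives
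$$\mathbb EB_t^2\preceq\frac td\Lambda^2I,\qquad\mathbb E\|g_t-g_0\|^2\le\frac td\Lambda R.$$

By (10), the first term of (13) has conditional second moment at most $\kappa\frac td\Lambda R$. For the integrand, apply the second part of (10) with the subset fixed, then (8), then the first part of (10), and finally (11). Its conditional second moment is at most
$$\kappa\,\mathbb E\,[B_te^{-uA_0}g_0]_u^2\le\kappa\frac td\Lambda^2[e^{-uA_0}g_0]_u^2\le\kappa\frac td\Lambda^2\Big(\Lambda R+\frac{kM}\eta\Big).$$
We apply Minkowski's inequality to (13) and then average over $S$:
$$\mathbb E\|\xi_t-\xi_0\|^2\le2\kappa\frac td\,\mathbb E\Big[\Lambda R+\tau^2\Lambda^2\Big(\Lambda R+\frac{kM}\eta\Big)\Big].$$
This implies (12), by Lemma 9 together with $\tau\le C_\eta/K$ and $K\le k$. Also, (10) and (11) give $\mathbb E\|\xi_d\|^2\le\kappa kM/\eta\le W$.

Now let $t_j=\min(2^j,d)$ for $0\le j\le J=\lceil\log_2d\rceil$, and write
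$$\xi_1=\xi_d+\sum_{j<J}(\xi_{t_j}-\xi_{t_{j+1}}).$$
The $j$th difference depends only on $Z$ and $z_1,\dots,z_{d-t_j}$. By the second part of Lemma 8 and by (12),
$$\mathbb E\big(v^\top(\xi_{t_j}-\xi_{t_{j+1}})\big)^2\le\frac1{t_j}\cdot\frac{2(t_j+t_{j+1})}dW\le\frac{6W}d.$$
In the same way, $\mathbb E(v^\top\xi_d)^2\le W/d$. The triangle inequality in $L^2$ gives $\mathbb E(v^\top\xi_1)^2\le6(J+1)^2W/d$. ∎

**Proof of Proposition 6.** Put $\lambda=\eta\gamma/(2\tau)$, which equals $k$ times a constant depending on $\eta$. Split the error $A_0^{-1}g_0$ as $U'+V'$, where $V'$ is its component in the eigenspaces of $A_0$ with eigenvalues at most $\lambda$. By (4),
$$\mathbb E\|U'\|^2\le\lambda^{-1}\,\mathbb E[g_0^\top A_0^{-1}g_0]=M/\lambda.$$
Every eigenvalue $\mu\le\lambda$ satisfies $1\le e^{2\tau\lambda}e^{-2\tau\mu}$. Applying (5) on these eigenspaces gives
$$\|V'\|^2\le e^{4\tau\lambda}\operatorname{tr}\big(A_0^{-1}e^{-2\tau A_0}\big)\cdot\xi_0^\top A_0^{-1}\xi_0.$$
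We apply Lemma 8 to both factors. For the first we then use (10) conditionally on $S$, and for the second we use Lemma 10:
$$\mathbb E\operatorname{tr}\big(A_0^{-1}e^{-2\tau A_0}\big)\le\frac dk\,\mathbb E\|e^{-\tau A_1}v\|^2\le\frac dk\,\kappa,$$
$$\mathbb E\big[\xi_0^\top A_0^{-1}\xi_0\big]\le\frac dk\,\mathbb E(v^\top\xi_1)^2\le C_\eta\,\kappa\ln^5(2d)\,M.$$
Since $e^{2\tau\lambda}\kappa=e^{-(1-3\eta)\gamma}$, Cauchy–Schwarz gives the required bound on $\mathbb E\|V'\|$.

It remains to pass to a fixed sample size. The event $|Z|\le k$ has probability at least $1/2$, so conditioning on it at most doubles both bounds. By (F3), the conditioned sample can be generated from an augmented sample with parameter $k$, by an independently chosen number of deletions. Given that larger sample, the conditional mean of $U'+V'$ is its error $\Delta$. Let $U$ and $V$ be the conditional means of $U'$ and $V'$, and apply Jensen's inequality. ∎

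## 5 CONCLUSIONS

We located the sample sizes at which the bias-corrected estimator of [1] attains the classical worst-case rate. For typical error, the $d$ added points are worth half of the $K\ln d$ draws that i.i.d. least squares needs. For mean squared error, which governs averaging, the full $K\ln d$ is required.

The thresholds are exact to first order, but our upper and lower bounds still differ by logarithmic factors and by the slack $\eta$ in the exponent. The lower bounds do not cover corrections that use more than $d$ points, adapt to the i.i.d. sample, or reweight it.

## A TYPICAL ERROR: PROOFS

**Proof of Lemma 8.** For a list $T$ of $d-1$ examples, let $c_T$ be the vector with $c_T^\top x=\det[x_1,\dots,x_{d-1},x]$ for all $x$. By Cauchy–Binet, $\operatorname{adj}A=\sum_Tc_Tc_T^\top$, where the sum runs over the $(d-1)$-subsets of the sample.

By (F2), $\Pi_0$ has density $k^{-d}\det A$ with respect to the law of $Z$. The adjugate of a positive semidefinite matrix is positive semidefinite, so including singular samples can only increase the expectation below. The Mecke formula then gives
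$$\mathbb E\operatorname{tr}\big(A_0^{-1}G(\Pi_0)\big)\le k^{-d}\,\mathbb E\sum_{T\subseteq Z}c_T^\top G(Z)c_T=\frac{\mathbb E_{T\sim D^{d-1},\,Z}\big[c_T^\top G(Z+T)c_T\big]}{k\,(d-1)!}.$$
The first $d-1$ examples of $S$ have density $\|c_T\|^2/d!$, and $v=\pm c_T/\|c_T\|$. This proves the first claim.

The same density and (F1) give $\mathbb E[vv^\top]=\mathbb E_{D^{d-1}}[c_Tc_T^\top]/d!=I/d$, which is the second claim for $t=d$. For general $t$, condition on the first $d-t$ examples. The projections $P_tx$ of the remaining points form a volume-rescaled sample from an isotropic distribution on the range of $P_t$. Within that space, $v$ is the unit normal to the first $t-1$ of them. The same computation in dimension $t$ gives $P_t/t$. ∎

**Proof of Lemma 9.** By (F4), given the first $d-t$ examples, the next point satisfies $\mathbb E[xx^\top]\preceq(K/t)I$. Also $e^{xx^\top/K}\preceq I+2xx^\top/K$. Repeated use of Golden–Thompson gives
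$$\mathbb E\big[e^{\Lambda/K}\mid z_1\big]\le e\,d\prod_{t=1}^{d-1}\Big(1+\frac2t\Big)\le e\,d^3.$$
Hence $\mathbb E[\Lambda^j\mid z_1]\le C(K\ln(2d))^j$ for $j\le3$. By exchangeability, $\mathbb E[\Lambda^jR]=d\,\mathbb E[\Lambda^jr_1^2]$, and (F4) gives $d\,\mathbb Er_1^2=M$. ∎

## B THRESHOLDS: PROOFS

**Proof of Corollary 4.** Since $K\ge d$, we have $\theta=d^{-\alpha+o(1)}$. For $p\le1$, the lower bound follows from Theorem 1(b) with $\delta=1/4$. For $1<p\le2$, Theorem 1(a) gives
$$\mathbb E\|\Delta\|_\Sigma^p\ge d^{\,p/2-\alpha+o(1)}(L^*)^{p/2}.$$

The upper bound follows from Theorem 2 when $p\le1$, and from Theorem 3 when $p=2$. For $1<p<2$, choose $\eta$ so that $\beta=(1-3\eta)\alpha>p/2$, and scale the responses so that $KL^*/k=1$. Proposition 6 and Theorem 3 give
$$\mathbb E\|U\|^2=O(1),\qquad\mathbb E\|V\|\le d^{\,1/2-\beta+o(1)},\qquad\mathbb E\|V\|^2\le d^{\,\max(1-\beta,0)+o(1)}.$$
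By Hölder's inequality,
$$\mathbb E\|V\|^p\le(\mathbb E\|V\|)^{2-p}\,(\mathbb E\|V\|^2)^{p-1}.$$
Up to $o(1)$, the resulting exponent of $d$ is $p/2-\beta$ if $\beta\le1$, and $(2-p)(\frac12-\beta)$ otherwise. Both are negative, so $\mathbb E\|\Delta\|^p=O(1)$. ∎
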